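# Stable Limits of Wasserstein Gibbs Posteriors under High-Frequency Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein loss is used in Bayesian full-waveform inversion (FWI) partly because it is expected to ignore noise that is small in $\dot H^{-1}$. Seismic traces must first be made positive by a pointwise map, and this map also acts on the noise. We ask which losses are stable when the map and the temperature may be tuned freely to the noise level, and we find all of them. With $n$ samples per trace and Gaussian noise of amplitude $s_n\to\infty$, a Wasserstein loss survives exactly when its normalization is a mixture of exponentials $e^{bz}$ with $|b|\le\liminf\sqrt{2\log n}/s_n$. The only other limits are $\dot H^{-1}$ losses of transformed signals. For $s_n=n^\alpha$, the admissible transformations are the polynomials of degree less than $1/(2\alpha)$. We also determine the normalizations that are unbiased under noise of fixed amplitude.

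## 1. Introduction

Full-waveform inversion estimates subsurface properties by matching simulated seismic traces to recorded ones. The quadratic Wasserstein distance $W_2$ is a popular measure of the mismatch, because it responds well to time shifts and damps high-frequency perturbations [7, 8, 9]. Traces change sign, so they are first converted into probability densities by
$$P_\sigma y=\frac{\sigma(y)}{\int\sigma(y(t))\,dt},$$
where $\sigma$ is a positive function.

Motamed and Appelö [14] used this loss for Bayesian inversion, and Dunlop and Yang [6] studied the resulting Gibbs posterior on function space for general $\sigma$. The stability estimate stated in [6] bounds the change in the posterior by the $\dot H^{-1}$ norm of the noise. Independent errors of size $s_n$ on $n$ samples have $\dot H^{-1}$ norm of order $s_n/\sqrt n$. This suggests that the posterior should tolerate all amplitudes $s_n=o(\sqrt n)$, at least for a suitable $\sigma$. We therefore ask: *if the normalization and the temperature may be chosen freely, which losses can be recovered from data with a given noise level?*

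We make three contributions. The first, and the main one, answers this question for every sequence $s_n\to\infty$ (Theorem 4.8). Every limit has one of the forms
$$\Psi_{\beta,\sigma}(f;g)=\frac\beta2W_2(P_\sigma f,P_\sigma g)^2,\qquad \Psi_p(f;g)=\frac12\|p(f)-p(g)\|_{\dot H^{-1}}^2,\tag{1.1}$$
and we determine exactly which $\sigma$ and $p$ occur. The first family disappears once $s_n\gg\sqrt{\log n}$. The second loses the polynomials of degree $k$ at $s_n\asymp n^{1/(2k)}$. Between $n^{1/4}$ and $n^{1/2}$, only multiples of the $\dot H^{-1}$ loss remain.

Second, we classify the normalizations that are unbiased under noise of fixed amplitude and unknown law (Theorem 4.6). This also shows that the $\dot H^{-1}$ estimate for the Wasserstein posterior in [6] holds only for affine $\sigma$. Third, we show that at fixed temperature and for $s_n\gg\sqrt{\log n}$, no normalization lets the posterior distinguish the data from pure noise (Theorem 4.9).

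Section 2 recalls earlier work, and Section 3 formulates the question precisely. Section 4 contains the theorems and their proofs. Section 5 applies them to the normalizations used in practice, and Section 6 concludes.

## 2. Background

### 2.1. Transport on an Interval and the Negative Sobolev Norm

Let $T=[0,1]$. For $w\in L^2(T)$ with mean $\bar w$, let $\|w\|_{\dot H^{-1}}$ be the $L^2(T)$ norm of $t\mapsto\int_0^t(w-\bar w)$. A probability density $\mu$ on $T$ has distribution function $F_\mu$, quantile function $Q_\mu$ and barycenter $\operatorname{bar}(\mu)=\int t\mu(t)\,dt$. The formula $W_2(\mu,\mu')=\|Q_\mu-Q_{\mu'}\|_{L^2(0,1)}$ gives
$$|\operatorname{bar}(\mu)-\operatorname{bar}(\mu')|\le W_2(\mu,\mu')\le1,\tag{2.1}$$
$$W_2(\mu,\mu')\le a^{-1}\|F_\mu-F_{\mu'}\|_\infty\quad\text{if }\mu'\ge a>0.\tag{2.2}$$

**Theorem 2.1** (Comparison; [15], [17, Theorem 5.34]). *If $\mu,\mu'$ are probability densities on $T$ with $0<a\le\mu,\mu'\le b$, then*
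$$b^{-1/2}\|\mu-\mu'\|_{\dot H^{-1}}\le W_2(\mu,\mu')\le a^{-1/2}\|\mu-\mu'\|_{\dot H^{-1}}.$$

### 2.2. Normalization and Noise in Earlier Work

Engquist, Froese and Yang [7] showed that bounded independent noise on $n$ cells, added directly to a density, has squared Wasserstein cost $O(1/n)$. This covers linear normalization [9]. Chen, Chen, Wu and Yang [4] observed that squaring a noisy signal creates a bias, and removed it by modifying the normalization of the synthetic data. Exponential and softplus normalizations are analyzed in [9, 16], and bounds for pixelwise noise on images are given in [12]. These works treat particular constructions. To our knowledge, obstructions valid for all normalizations have not been considered.

Several of our ingredients are classical. The scale $\sqrt{2\log n}$ is the freezing threshold of Derrida's random energy model [5, 2]. Unbiased estimation of functionals in Gaussian noise appears in [13, 3], with Hermite polynomials in [3]. Our truncation argument adapts the degenerate convergence criterion for triangular arrays [10]. Theorem 4.6 uses the equations of Jensen and d'Alembert [1], and the failure of weak continuity for nonlinear superposition operators [18].

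## 3. The Bayesian Setting

### 3.1. The Prior and the Data

Clean traces lie in
$$\mathcal S=\Big\{g\in L^\infty(T):|g|\le1,\ \int_Tg=0\Big\},$$
equipped with the $L^2$ metric. A *model* consists of a finite set $D$ of traces, a prior probability space $(X,\pi_0)$ and a measurable forward map $\mathcal G:X\to\mathcal S^D$.

Divide $T$ into equal cells $I_1,\dots,I_n$, and let $\Pi_n$ replace a function by its average on each cell. If $g_n\to g$ in $\mathcal S$, then $\Pi_ng_n\to g$ in $\mathcal S$. A trace $g$ is recorded as
$$y_n(g)=\Pi_ng+\eta_n,\qquad\eta_n=\sum_{i=1}^n\zeta_i\mathbf 1_{I_i},$$
with errors that are i.i.d. across cells and traces. *Gaussian noise of amplitude $s_n$* means $\zeta_i=s_n\xi_i$ with $\xi_i\sim N(0,1)$. Continuous-time white noise corresponds to $s_n\asymp\sqrt n$.

### 3.2. Loss Functions and Gibbs Posteriors

Let $\beta>0$, let $\sigma:[-1,1]\to(0,\infty)$ be continuous, and let $\tau:\mathbb R\to(0,\infty)$ be Borel. We define
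$$\Phi(f;y)=\frac\beta2W_2(P_\sigma f,P_\tau y)^2,\qquad \pi_\Phi^y(du)\propto\exp\Big(-\sum_{x\in D}\Phi(\mathcal G_x(u);y_x)\Big)\pi_0(du).$$
The posterior of [6] is the case $\tau=\sigma$. Allowing $\tau\ne\sigma$ includes bias corrections such as that of [4]. Posteriors are compared in the Hellinger distance, $d_{\mathrm H}(\pi,\pi')^2=\int(\sqrt{d\pi}-\sqrt{d\pi'})^2$.

### 3.3. Stable Limits

**Definition 3.1** (Attainable loss). Let $\Psi:\mathcal S\times\mathcal S\to[0,\infty)$ be continuous, with $\Psi(g;g)=0$ for all $g$. We call $\Psi$ *attainable* if there are deterministic $(\beta_n,\sigma_n,\tau_n)$ whose losses $\Phi_n$ satisfy
$$\Phi_n(f_n;y_n(g_n))\to\Psi(f;g)\quad\text{in probability}$$
whenever $f_n\to f$ and $g_n\to g$ in $\mathcal S$.

Thus the effect of the noise must vanish, locally uniformly in the signals, and the true signal must fit the data in the limit. No growth, monotonicity or moment condition is placed on $\tau_n$. By Lemma 4.1 below, attainability implies
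$$d_{\mathrm H}\big(\pi_{\Phi_n}^{y_n(g)},\pi_\Psi^g\big)\to0\quad\text{in probability}\tag{3.1}$$
for every model and every $g\in\mathcal S^D$.

## 4. Classification of the Stable Limits

### 4.1. Notation and Supporting Lemmas

Limits of random variables are in probability. We write $\ell_n=\sqrt{2\log n}$, so that $n\mathbb P(|\xi|>\ell_n)\to0$ for $\xi\sim N(0,1)$. For $z,z'\in[-1,1]$ and $\delta\le1/4$, the test signal $\chi_\delta(z,z')\in\mathcal S$ takes the values $z,z',-z,-z'$ on the first four intervals of length $\delta$, and vanishes afterwards.

**Lemma 4.1.** *For a potential $V:X\to[0,\infty)$, let $\pi_V\propto e^{-V}\pi_0$.*

*(i) If $|V-V'|\le\varepsilon$, then $d_{\mathrm H}(\pi_V,\pi_{V'})\le\varepsilon$.*

*(ii) If random potentials satisfy $V_n(u)\to V(u)$ for each $u$, then $d_{\mathrm H}(\pi_{V_n},\pi_V)\to0$.*

*Proof.* (i) The two densities $r,r'$ satisfy $|\log(r/r')|\le2\varepsilon$. Apply $|a-b|\le\frac12(a+b)|\log(a/b)|$ to $\sqrt r$ and $\sqrt{r'}$. This gives $(\sqrt r-\sqrt{r'})^2\le\varepsilon^2(r+r')/2$, which we integrate.

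(ii) Dominated convergence gives $\mathbb E\int|e^{-V_n}-e^{-V}|\,d\pi_0\to0$. Since $\int e^{-V}d\pi_0>0$, the normalized measures converge in total variation, and hence in $d_{\mathrm H}$. ∎

**Lemma 4.2.** *Let $K\subseteq[-1,1]$ be an interval, let $a>0$, let $h_n\ge0$ be Borel, and put $H_n(z)=\mathbb Eh_n(z+\zeta_1)$. Suppose that, uniformly in $z\in K$,*
$$n\mathbb P\big(h_n(z+\zeta_1)\ne\tau_n(z+\zeta_1)\big)\to0,\qquad\frac{\beta_n}n\operatorname{Var}h_n(z+\zeta_1)\to0,\qquad a\le H_n(z)\le a^{-1}.\tag{4.1}$$
*Then $\sqrt{\beta_n}\,W_2(P_{\tau_n}y_n(g_n),P_{H_n}\Pi_ng_n)\to0$ for all $K$-valued $g_n\in\mathcal S$.*

*Proof.* With probability tending to one, $\tau_n(y_n(g_n))=h_n(y_n(g_n))$. Put
$$\Delta=\sup_t\Big|\int_0^t\big(h_n(y_n(g_n))-H_n(\Pi_ng_n)\big)\Big|.$$
Doob's inequality gives $\mathbb E\Delta^2\le4n^{-1}\sup_z\operatorname{Var}h_n(z+\zeta_1)=o(1/\beta_n)$. The two distribution functions differ by at most $2\Delta/a$, and $P_{H_n}\Pi_ng_n\ge a^2$. By (2.2), the distance is at most $2\Delta/a^3$. ∎

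**Lemma 4.3.** *Let $f_n\to f$ and $g_n\to g$ in $\mathcal S$. Let $p_n$ and $q_n$ converge uniformly on $[-1,1]$ to a continuous function $p$.*

*(i) If $p>0$, then $W_2(P_{p_n}f_n,P_{q_n}g_n)\to W_2(P_pf,P_pg)$.*

*(ii) If $0<\varepsilon_n\to0$, then $\varepsilon_n^{-1}W_2(P_{1+\varepsilon_np_n}f_n,P_{1+\varepsilon_nq_n}g_n)\to\|p(f)-p(g)\|_{\dot H^{-1}}$.*

*Proof.* The functions $w_n=p_n(f_n)$ are uniformly bounded and converge to $p(f)$ in $L^2$, and likewise for $q_n(g_n)$. Theorem 2.1 and the triangle inequality give (i). For (ii), write
$$P_{1+\varepsilon_np_n}f_n=1+\varepsilon_n\frac{w_n-\bar w_n}{1+\varepsilon_n\bar w_n},$$
and apply Theorem 2.1 with $a,b\to1$. ∎

The next lemma shows that the posteriors determine the normalized data.

**Lemma 4.4.** *Let $\sigma$ be nonconstant, and let $\mu\neq\mu'$ be probability densities bounded away from zero. Then $W_2(P_\sigma f,\mu)^2-W_2(P_\sigma f,\mu')^2$ is not constant in $f\in\mathcal S$. In particular, $\mu$ and $\mu'$ give different posteriors for some prior with two atoms.*

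*Proof.* Choose $z,z'$ with $\sigma(z)>\sigma(z')$, and fix $t_0\in(0,1)$. For small $\delta$, let $f$ and $f'$ be the translates of $\chi_\delta(z,z')$ and $\chi_\delta(z',z)$ by $t_0$. The function $Q_{P_\sigma f'}-Q_{P_\sigma f}$ is nonnegative and not identically zero, and its support shrinks to $\{t_0\}$ as $\delta\to0$. If the difference of squared distances were constant, this function would be orthogonal to the continuous function $Q_\mu-Q_{\mu'}$. The latter would then vanish at every $t_0$. ∎

We also need to know that the losses (1.1) are distinct.

**Lemma 4.5.** *If $\sigma$ is nonconstant and $\sigma(0)=1$, then $\Psi_{\beta,\sigma}$ determines $(\beta,\sigma)$ and is not of the form $\Psi_p$. For continuous $p$, the loss $\Psi_p$ determines $p$ up to sign and an additive constant.*

*Proof.* Define
$$\Gamma(z,z')=\lim_{\delta\to0}\delta^{-3/2}\sqrt{2\Psi(\chi_\delta(z,z');\chi_\delta(z',z))}.$$
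For $\Psi_p$, the primitive of the difference is a tent function, and $\Gamma=\sqrt{2/3}\,|p(z)-p(z')|$. This proves the last claim.

For $\Psi_{\beta,\sigma}$, let $a=\sigma(z)\ge a'=\sigma(z')$. The two signals have the same normalizing constant $Z_\delta$, which tends to $1$. The difference of their quantile functions is a trapezoid of height $\delta(1-a'/a)$, with ramps of length $\delta a'/Z_\delta$ and a top of length $\delta(a-a')/Z_\delta$. Hence
$$\Gamma^2=\beta(1-a'/a)^2(a-a'/3).$$
Sum this expression for $\Gamma$ over a partition of $[a',a]$, and let the mesh tend to zero. The limit is $L=\sqrt{8\beta/3}\,(\sqrt a-\sqrt{a'})$, and
$$\Gamma^2/L^2=\tfrac18(1+x)^2(3-x^2),\qquad x=\sqrt{a'/a}.\tag{4.2}$$
The right side increases strictly to $1$ on $(0,1]$.

Suppose the same loss is also represented by $p$, or by $(\tilde\beta,\tilde\sigma)$ with $\tilde\sigma(0)=1$. The zeros of $\Gamma$ show that $p$ or $\tilde\sigma$ has the same level sets as $\sigma$. It therefore equals $\phi\circ\sigma$, with $\phi$ continuous and strictly monotone on the range of $\sigma$. As $\phi$ maps fine partitions to fine partitions, both representations give the same $L$.

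A representation by $p$ would give $L=\Gamma$, contradicting (4.2). For $\tilde\sigma$, equation (4.2) forces $\phi(a)\equiv a$ or $\phi(a)\equiv1/a$. Equality of $L$ gives $\sqrt\beta\,|\sqrt a-1|=\tilde\beta^{1/2}|\sqrt{\phi(a)}-1|$ on an interval. This excludes the second case and yields $\tilde\beta=\beta$. ∎

### 4.2. Noise of Fixed Amplitude

In this subsection $\beta$ and $\tau=\sigma$ are fixed. Let the $\zeta_i$ have law $\nu$, with $r=\max\{|v|:v\in\operatorname{supp}\nu\}<1$. We say that $\sigma$ is *unbiased* for $\nu$ if $d_{\mathrm H}(\pi_\Phi^{y_n(g)},\pi_\Phi^g)\to0$ for every model and every $g\in\mathcal S^D$ with $|g|\le1-r$.

**Theorem 4.6** (Rigidity).

*(i) The map $y\mapsto\pi_\Phi^y$ is $\dot H^{-1}$-continuous on $\mathcal S^D$ for every model if and only if $\sigma$ is affine.*

*(ii) $\sigma$ is unbiased for every centered $\nu$ if and only if it is affine or of the form $ce^{bz}$.*

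*(iii) $\sigma$ is unbiased for every symmetric $\nu$ if and only if $\sigma''=k\sigma$ for some $k\in\mathbb R$.*

*Proof.* We may assume that $\sigma$ is nonconstant.

(i) If $\sigma(z)=a+bz$, then $P_\sigma y=1+by/a$ on $\mathcal S$, and Theorem 2.1 and Lemma 4.1 give continuity.

Conversely, let $|z|+|v|\le1$. Let $g$ equal $z$ on $[0,\frac12)$ and $-z$ on $[\frac12,1]$. The signals $y_j=g+v\operatorname{sign}(\sin4\pi jt)\mathbf 1_{[0,1/2)}$ lie in $\mathcal S$ and converge to $g$ in $\dot H^{-1}$. The densities $P_\sigma y_j$ converge in $W_2$ to the density proportional to $\frac12(\sigma(z+v)+\sigma(z-v))$ on the left half and to $\sigma(-z)$ on the right half. By Lemmas 4.1 and 4.4, continuity forces this limit to equal $P_\sigma g$. Thus $\sigma(z+v)+\sigma(z-v)=2\sigma(z)$, and $\sigma$ is affine.

(ii) and (iii). Put $\sigma_\nu(z)=\int\sigma(z+v)\,\nu(dv)$. Lemma 4.2 with $h_n=\sigma$, and Lemma 4.3, give $P_\sigma y_n(g)\to P_{\sigma_\nu}g$ in $W_2$. By Lemmas 4.1 and 4.4, unbiasedness means that $P_{\sigma_\nu}g=P_\sigma g$ for all admissible $g$. Taking $g(t)=(1-r)(2t-1)$ shows that this is equivalent to
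$$\sigma_\nu/\sigma\ \text{ is constant on }[-1+r,1-r].\tag{4.3}$$

Suppose (4.3) holds for every symmetric $\nu$. Choosing $\nu$ with a smooth density and small support shows that $\sigma$ is smooth on $(-1,1)$. Choosing $\nu=\frac12(\delta_v+\delta_{-v})$ gives
$$\sigma(0)\big(\sigma(z+v)+\sigma(z-v)\big)=\sigma(z)\big(\sigma(v)+\sigma(-v)\big).$$
Differentiating twice at $v=0$ yields $\sigma''=k\sigma$.

Conversely, if $\sigma''=k\sigma$, then $\sigma(z+v)=C(v)\sigma(z)+S(v)\sigma'(z)$, where $C$ and $S$ are the even and odd fundamental solutions. So (4.3) holds exactly when $\int S\,d\nu=0$ or $\sigma'/\sigma$ is constant. The integral vanishes for symmetric $\nu$, which proves (iii).

If $k=0$, then $S(v)=v$, and the integral vanishes for every centered $\nu$. If $k\ne0$, the centered law $\frac23\delta_{-v}+\frac13\delta_{2v}$ gives $\int S\,d\nu=\frac23S(v)(C(v)-1)$, which is nonzero for small $v\ne0$. In that case $\sigma$ must be exponential, which proves (ii). ∎

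**Remark 4.7.** Part (i) contradicts the Wasserstein case of [6, Theorem 4.6] for nonaffine $\sigma$. A model with finitely many atoms meets the hypotheses there, on taking $X=\mathbb R$ and $\mathcal G$ bounded and piecewise linear. The gap is in the $\dot H^{-1}$ Lipschitz bound for $P_\sigma$ in [6, Lemma 4.2]. Its proof places an absolute value inside a duality pairing, which is valid for $L^2$ but not for $\dot H^{-1}$. The same bound is used in [11]. The existence theorem of [6] and its other three stability estimates are not affected by this.

### 4.3. Noise of Growing Amplitude

For Gaussian noise of amplitude $s_n$, define
$$\kappa=\liminf_{n\to\infty}\frac{\ell_n}{s_n}\in[0,\infty],\qquad d=\sup\{k\in\mathbb N_0:s_n^{2k}/n\to0\}\in\mathbb N_0\cup\{\infty\}.$$
Let $\mathcal E_\kappa$ be the set of functions $\sigma(z)=\int e^{bz}\,m(db)$ on $[-1,1]$, where $m$ is a probability measure on $\{b\in\mathbb R:|b|\le\kappa\}$ with $\int e^{|b|}\,m(db)<\infty$. Let $\mathcal P_d$ be the polynomials of degree at most $d$ if $d<\infty$, and let $\mathcal P_\infty=C[-1,1]$.

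**Theorem 4.8** (Classification). *Let the noise be Gaussian with amplitude $s_n\to\infty$. The attainable losses are exactly*

*(a) $\Psi_{\beta,\sigma}$ with $\beta>0$ and $\sigma\in\mathcal E_\kappa$, and*

*(b) $\Psi_p$ with $p\in\mathcal P_d$.*

*Proof of sufficiency.* Take $n$ large enough that $s_n\ge1$, and put $B_n=\{x:|x|\le s_n(\ell_n+1)\}$. Then
$$\sup_{|z|\le1}n\mathbb P(z+s_n\xi\notin B_n)\to0.\tag{4.4}$$

$\boxed{\Psi_{\beta,\sigma}}$ Let $b_n=(\ell_n-\ell_n^{2/3})/s_n$, and let $m_n$ be the image of $m$ under the nearest-point projection onto $[-b_n,b_n]$. Choose $\beta_n=\beta$, $\sigma_n=\sigma$ and
$$\tau_n(x)=\int e^{bx-b^2s_n^2/2}\,m_n(db),\qquad h_n=\tau_n\mathbf 1_{B_n}.$$
A Gaussian change of measure gives
$$H_n(z)=\int e^{bz}\,\mathbb P\big(|\xi+bs_n+z/s_n|\le\ell_n+1\big)\,m_n(db).$$
The probability is at least $\mathbb P(|\xi|\le\ell_n^{2/3})$, and $\liminf b_n=\kappa$. Dominated convergence therefore gives $H_n\to\sigma$ uniformly. Completing the square in $|b|s_n$, we find
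$$\sup h_n\le\exp\big(\tfrac12(\ell_n+1)^2-\tfrac12\ell_n^{4/3}\big)=o(n).$$
So $\operatorname{Var}h_n(z+s_n\xi)\le H_n(z)\sup h_n=o(n)$. With (4.4), this verifies (4.1). Lemmas 4.2 and 4.3(i) give the claim.

$\boxed{\Psi_p}$ We first construct bounded functions $q_n$ such that, uniformly in $|z|\le1$,
$$\mathbb Eq_n(z+s_n\xi)\to p(z),\qquad\mathbb Eq_n(z+s_n\xi)^2=o(n).\tag{4.5}$$
Suppose $p(z)=\sum_{j\le k}c_jz^j$ with $k\le d$. The Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_j(\theta+\xi)=\theta^j$. Hence $\sum_jc_js_n^j\mathrm{He}_j(x/s_n)$, evaluated at $x=z+s_n\xi$, has mean $p(z)$ and second moment $O(s_n^{2k})=o(n)$. Let $q_n$ be this polynomial times $\mathbf 1_{B_n}$. By (4.4) and Cauchy–Schwarz, the cutoff changes the mean by $o(1)$, so (4.5) holds. If $d=\infty$ and $p$ is only continuous, approximate $p$ uniformly by polynomials and take a sufficiently slow diagonal sequence.

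Now choose $\varepsilon_n\to0$ with $\varepsilon_n(\|q_n\|_\infty+\|p\|_\infty)\le\frac12$. Put $\beta_n=\varepsilon_n^{-2}$, $\sigma_n=1+\varepsilon_np$ and $\tau_n=h_n=1+\varepsilon_nq_n$. Then (4.5) implies (4.1), and Lemmas 4.2 and 4.3(ii) give the claim. ∎

*Proof of necessity.* Let $\Psi\not\equiv0$ be attainable. Write $\varrho=\sqrt{2\Psi}$ and $\mu_n(g)=P_{\tau_n}y_n(g)$. We will show that stability itself forces the conditions (4.1), and then identify the limit of $H_n$.

If $d<\infty$, pass to a subsequence on which $s_n^{2d+2}/n$ is bounded away from zero. Along it, $\ell_n/s_n\to0=\kappa$. If $d=\infty$, pass to a subsequence on which $\ell_n/s_n\to\kappa$. We may also assume $\beta_n\to\beta\in[0,\infty]$. Since $W_2\le1$ and $\Psi\not\equiv0$, we have $\beta>0$.

The hypotheses are inherited by subsequences. By compactness, an estimate proved along every convergent sequence $z_n\in[-1,1]$ therefore holds uniformly in $z$.

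Since $\Psi(f;f)=0$, the triangle inequality through $P_{\sigma_n}f_n$ gives
$$\sqrt{\beta_n}\,W_2(\mu_n(f_n),\mu_n(g_n))\to\varrho(f,g)\quad\text{whenever }f_n\to f,\ g_n\to g.\tag{4.6}$$
This holds for any coupling of the noises in the two records. We also use the symmetrization inequality
$$\mathbb P(|A-M|>t)\le2\,\mathbb P(|A-A'|>t),\tag{4.7}$$
where $M$ is a median of $A$ and $A'$ is an independent copy.

**Step 1: fixing the scale of $\tau_n$.** By continuity of $\Psi$ at $(0,0)$, fix $\delta\in(0,\frac1{16}]$ such that
$$\varrho(0,\chi_\delta(z,z))<\sqrt\beta/16\quad\text{for all }|z|\le1.\tag{4.8}$$
Let $N=\lfloor\delta n\rfloor$ and $\delta_n=N/n$, and put
$$A_i(z)=\tau_n(z+s_n\xi_i),\qquad U(z)=\sum_{i=1}^NA_i(z),\qquad U'(z)=\sum_{i=N+1}^{2N}A_i(z).$$
The density $P_{\sigma_n}0$ is uniform, so $\mu_n(0)$ converges to the uniform density in $W_2$. Its distribution function then converges uniformly, and $U(0)/U'(0)\to1$.

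Multiplying $\tau_n$ by a constant does not change the loss, so we may assume that $N$ is a median of $U(0)$. Applying (4.7) to $\log U(0)$ gives $U(0)/N\to1$. Using the convergence of $\mu_n(0)$ again, we obtain
$$\int_{1/4}^1\tau_n(\eta_n)\,dt\to\frac34.\tag{4.9}$$

**Step 2: exchanging two blocks of noise.** Let $z_n\to z$, put $g_n=\chi_{\delta_n}(z_n,z_n)$, and let $Z=\int_T\tau_n(y_n(g_n))$. By (4.8), with probability tending to one, $\mu_n(g_n)$ is at distance less than $\frac1{16}$ from the uniform density. Its barycenter then exceeds $\frac7{16}$, so it gives mass more than $\frac14$ to $[\frac14,1]$. On that interval the record is pure noise. By (4.9),
$$U(z_n)/n\le Z\le4\quad\text{with probability tending to one.}\tag{4.10}$$

Now exchange $\xi_i$ and $\xi_{i+N}$ for all $i\le N$. This preserves the law of the record and moves the barycenter by $\delta_n(U(z_n)-U'(z_n))/(nZ)$. Apply (4.6) with $f_n=g_n$ to this coupling. With (2.1) and (4.10), it yields
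$$\frac{U(z_n)-U'(z_n)}{R_n}\to0,\qquad R_n=\frac n{\sqrt{\beta_n}}.\tag{4.11}$$

**Step 3: a truncated variance bound.** Let $\varphi$ be the characteristic function of $Y=(A_1(z_n)-A_2(z_n))/R_n$. It takes values in $[0,1]$. By (4.11), $\varphi^N\to1$ uniformly on $[0,1]$, so $N(1-\varphi)\le-\log\varphi^N\to0$ uniformly there. Integrating over $[0,1]$ and using $1-\frac{\sin x}x\ge\frac17\min(x^2,1)$, we get $n\mathbb E\min(Y^2,1)\to0$.

Let $M_n(z)$ be a median of $A_1(z)$. By (4.7),
$$\sup_{|z|\le1}n\,\mathbb E\min\Big\{\frac{(A_1(z)-M_n(z))^2}{R_n^2},1\Big\}\to0.\tag{4.12}$$
With probability tending to one, at least $N/3$ terms of $U(0)$ are at least $M_n(0)$. Hence $M_n(0)$ is bounded.

By (4.12), the set $\{x:|\tau_n(x)-M_n(z)|\le R_n/2\}$ has probability tending to one under $N(z,s_n^2)$, uniformly in $z$. This law is within $1/s_n$ of $N(0,s_n^2)$ in total variation. The sets for $z$ and for $0$ therefore intersect, and $|M_n(z)-M_n(0)|\le R_n$ for all $z$ once $n$ is large.

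Let $h_n(x)$ be the point of $[M_n(0)-2R_n,M_n(0)+2R_n]$ nearest to $\tau_n(x)$. Then $0<h_n\le Cn$. For every $z$, we have $h_n=\tau_n$ wherever $|\tau_n-M_n(z)|\le R_n$, and
$$|h_n-M_n(z)|\le\min\{|\tau_n-M_n(z)|,3R_n\}.$$
So (4.12) gives the first two conditions of (4.1) on $K=[-1,1]$.

**Step 4: the averaged normalization.** These two conditions and Chebyshev's inequality give $U(z_n)/N-H_n(z_n)\to0$. Hence $H_n(0)\to1$, and $H_n\le C$ on $[-1,1]$ by (4.10). Dividing $\tau_n$ and $h_n$ by $H_n(0)$, we may assume $H_n(0)=1$. The Gaussian likelihood ratio gives
$$H_n(z)=\mathbb E\big[h_n(s_n\xi)\,e^{z\xi/s_n-z^2/(2s_n^2)}\big]=e^{-z^2/(2s_n^2)}\int e^{bz}\,m_n(db),\tag{4.13}$$
where $m_n(B)=\mathbb E[h_n(s_n\xi)\mathbf 1_B(\xi/s_n)]$ is a probability measure. By Cauchy–Schwarz, $H_n(z)H_n(-z)\ge e^{-1/s_n^2}$, so $H_n$ is also bounded away from zero. All of (4.1) now holds. Lemma 4.2 and (4.6) give
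$$\varrho(f,g)=\lim\sqrt{\beta_n}\,W_2(P_{H_n}\Pi_nf_n,P_{H_n}\Pi_ng_n).\tag{4.14}$$

**Step 5: compactness.** Put $p_n=\sqrt{\beta_n}(H_n-1)$, and let $z_n\to z$ and $z_n'\to z'$. The barycenters of $P_{H_n}\chi_{\delta_n}(z_n,z_n')$ and $P_{H_n}\chi_{\delta_n}(z_n',z_n)$ differ by at least $\delta_n^2|H_n(z_n)-H_n(z_n')|/C$. By (2.1) and (4.14),
$$\limsup|p_n(z_n)-p_n(z_n')|\le C\delta^{-2}\varrho(\chi_\delta(z,z'),\chi_\delta(z',z)).$$
The case $z_n'=0$ shows that the continuous functions $p_n$ are uniformly bounded. The case $z=z'$ shows that they are equicontinuous. Along a further subsequence, $p_n$ converges uniformly to a continuous function $p$.

**Step 6: the case $\beta<\infty$.** Here $H_n\to\sigma=1+p/\sqrt\beta>0$ uniformly. By (4.14) and Lemma 4.3(i), $\Psi=\Psi_{\beta,\sigma}$.

By (4.13), $\int\cosh b\;m_n(db)$ is bounded. A subsequence of $m_n$ therefore converges weakly to a probability measure $m$ with $\int e^{|b|}\,m(db)<\infty$. Uniform integrability gives $\sigma(z)=\int e^{bz}\,m(db)$ for $|z|<1$, and continuity extends this to $z=\pm1$. Finally,
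$$m_n(|b|>\ell_n/s_n)\le Cn\,\mathbb P(|\xi|>\ell_n)\to0.$$
So $m$ is concentrated on $\{|b|\le\kappa\}$, and $\sigma\in\mathcal E_\kappa$.

**Step 7: the case $\beta=\infty$.** By (4.14) and Lemma 4.3(ii), $\Psi=\Psi_p$. It remains to bound the degree when $d<\infty$. Insert the expansion $e^{\theta\xi-\theta^2/2}=\sum_j\theta^j\mathrm{He}_j(\xi)/j!$ into (4.13) to obtain
$$p_n(z)=\sqrt{\beta_n}\sum_{j\ge1}\frac{a_{n,j}}{\sqrt{j!}}\Big(\frac z{s_n}\Big)^j,\qquad a_{n,j}=\frac{\mathbb E[h_n(s_n\xi)\mathrm{He}_j(\xi)]}{\sqrt{j!}}.$$
Bessel's inequality and (4.1) give $\beta_n\sum_{j\ge1}a_{n,j}^2=o(n)$. By Cauchy–Schwarz, the terms with $j>d$ contribute $o(\sqrt n\,s_n^{-d-1})$ uniformly on $[-1,1]$. This is $o(1)$ by the choice of subsequence. Thus $p$ is a uniform limit of polynomials of degree at most $d$, and $p\in\mathcal P_d$. ∎

When $\kappa=0$, Step 6 shows that a nonzero stable limit requires unbounded $\beta_n$. The next result describes what happens at a fixed temperature. It assumes no stability and holds in every model.

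**Theorem 4.9** (Loss of the signal). *Fix any model, any $(\beta,\sigma,\tau)$ and any $g\in\mathcal S^D$. Let the noise be Gaussian with amplitude $s>0$. The record $y=y_n(g)$ can be coupled with a record $y^0$ of pure noise so that*
$$\mathbb E\,d_{\mathrm H}(\pi_\Phi^y,\pi_\Phi^{y^0})\le\beta|D|\,\theta,\qquad\theta=\frac{\sqrt{2\log(2n)}}s+\frac1{2s^2}.$$

*Proof.* Consider one trace, with clean cell values $z_i$. Couple $y_i$ and $y_i^0$ maximally, independently over cells. Let $B$ be the union of the cells on which they differ, and put $\mu=P_\tau y$ and $\mu^0=P_\tau y^0$. Then
$$\mathbb P(y_i\ne y_i^0\mid y^0)=\Big(1-e^{z_iy_i^0/s^2-z_i^2/(2s^2)}\Big)_+\le\frac{\max_j|y_j^0|}{s^2}+\frac1{2s^2}.$$
The masses $\mu^0(I_i)$ depend only on $y^0$ and sum to one. Since $\mathbb E\max_j|y_j^0|\le s\sqrt{2\log(2n)}$, we get $\mathbb E\mu^0(B)\le\theta$. Conditioning on $y$ instead, with $y_i-z_i$ in place of $y_i^0$, gives $\mathbb E\mu(B)\le\theta$.

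Outside $B$ the two densities are proportional. Hence $\int\min(\mu,\mu^0)\ge\min\{\mu(B^c),\mu^0(B^c)\}$, and their total variation distance is at most $\mu(B)+\mu^0(B)$. The transport cost is at most one. Gluing an optimal plan to a maximal coupling therefore gives, for every probability density $\rho$,
$$|W_2(\rho,\mu)^2-W_2(\rho,\mu^0)^2|\le\mu(B)+\mu^0(B).$$
Sum over the traces, apply Lemma 4.1(i), and take expectations. ∎

### 4.4. Consequences for Waveform Inversion

Under the assumptions of [6, §4.3], the acoustic forward map is uniformly bounded and has mean-zero traces. With finitely many receivers, and after a choice of amplitude unit, it is a model in our sense for each of the priors considered there. Hence (3.1) holds for every loss in Theorem 4.8.

Theorem 4.9 also applies. For white noise, its bound is $O(\beta\sqrt{\log n/n})$. As the sampling is refined at fixed $\beta$, the Wasserstein posterior becomes indistinguishable from the one computed from a record with no signal in it.

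**Remark 4.10.** These obstructions come from applying the nonlinearity before any smoothing. Averaging blocks of $j$ samples beforehand replaces $(n,s_n)$ by $(n/j,s_n/\sqrt j)$. If $s_n=o(\sqrt n)$, the choice $s_n^2\ll j\ll n$ sends the noise amplitude to zero. In this range, robustness can be supplied by a filter placed before the normalization.

## 5. Examples

By Lemma 4.5, a nonzero loss $\Psi_{\beta,\sigma}$ is attainable if and only if $\sigma/\sigma(0)\in\mathcal E_\kappa$, and $\Psi_p$ is attainable if and only if $p\in\mathcal P_d$. The table lists the nonzero attainable losses when $s_n\to\infty$.

| Noise amplitude | Wasserstein losses $\Psi_{\beta,\sigma}$ | Sobolev losses $\Psi_p$ |
|---|---|---|
| $s_n=o(\sqrt{\log n})$ | $\sigma\in\mathcal E_\infty$ | all continuous $p$ |
| $s_n\sim\sqrt{2\log n}/\kappa$ | $\sigma\in\mathcal E_\kappa$ | all continuous $p$ |
| $\sqrt{\log n}\ll s_n=n^{o(1)}$ | none | all continuous $p$ |
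| $s_n=n^\alpha$, $0<\alpha<\frac14$ | none | polynomials of degree $<1/(2\alpha)$ |
| $s_n=n^\alpha$, $\frac14\le\alpha<\frac12$ | none | affine $p$ |
| $s_n=n^\alpha$, $\alpha\ge\frac12$ | none | none |

### 5.1. Exponential Normalizations

By uniqueness of Laplace transforms, the losses with $\sigma(z)=e^{bz}$ or $\sigma(z)=\cosh bz$ are attainable exactly when $|b|\le\kappa$. If $|b|<\kappa$, the function $\tau_n$ in the proof of sufficiency is eventually a multiple of $\sigma$. The unmodified posterior of [6] then converges to its noise-free version, with no knowledge of $s_n$ required. If $|b|>\kappa$, no pointwise correction or change of temperature recovers this loss.

### 5.2. Linear, Square and Softplus Normalizations

Every nonconstant member of $\mathcal E_\infty$ has $\sigma^{(4)}(0)=\int b^4\,m(db)>0$. This derivative is zero for $1+bz$ and for $z^2+c$, and it equals $-b^4/8$ for the softplus function $\log(1+e^{bz})$. None of these three Wasserstein losses is attainable, however slowly $s_n$ diverges.

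The low-contrast limits of the first two correspond to $p(z)=z$ and $p(z)=z^2$. They are attainable exactly when $s_n=o(n^{1/2})$ and $s_n=o(n^{1/4})$, respectively.

## 6. Conclusion

We have determined every stable limit of the pointwise normalized Wasserstein loss under Gaussian noise of diverging amplitude. The $\dot H^{-1}$ norm suggests a tolerance of order $\sqrt n$, but the transport geometry survives only up to order $\sqrt{\log n}$, and only for mixtures of exponentials.

The necessity half of Theorem 4.8 concerns deterministic normalizations whose losses converge on all of $\mathcal S$. It does not cover constructions adapted to one forward map or chosen from the observed record. Those cases, and non-Gaussian noise of growing amplitude, remain open.

## References

1. J. Aczél, *Lectures on Functional Equations and Their Applications*, Academic Press, 1966.
2. G. Ben Arous, L. V. Bogachev and S. A. Molchanov, Limit theorems for sums of random exponentials, *Probab. Theory Related Fields* 132 (2005).
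3. T. T. Cai and M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *Ann. Statist.* 39 (2011).
4. J. Chen, Y. Chen, H. Wu and D. Yang, The quadratic Wasserstein metric for earthquake location, arXiv:1710.10447.
5. B. Derrida, Random-energy model: an exactly solvable model of disordered systems, *Phys. Rev. B* 24 (1981).
6. M. M. Dunlop and Y. Yang, Stability of Gibbs posteriors from the Wasserstein loss for Bayesian full waveform inversion, arXiv:2004.03730. Statement numbers refer to the arXiv version.
7. B. Engquist, B. D. Froese and Y. Yang, Optimal transport for seismic full waveform inversion, *Commun. Math. Sci.* 14 (2016).
8. B. Engquist, K. Ren and Y. Yang, The quadratic Wasserstein metric for inverse data matching, arXiv:1911.06911.
9. B. Engquist and Y. Yang, Optimal transport based seismic inversion: beyond cycle skipping, arXiv:2002.00031.
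10. B. V. Gnedenko and A. N. Kolmogorov, *Limit Distributions for Sums of Independent Random Variables*, Addison-Wesley, 1954.
11. G. Huerta and M. Motamed, Symmetrized Sinkhorn–Gibbs inference for oscillatory inverse problems, arXiv:2607.26264.
12. E. Lager, G. Mordant and A. Moscovich, Quantifying the noise sensitivity of the Wasserstein metric for images, arXiv:2510.01015.
13. O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields* 113 (1999).
14. M. Motamed and D. Appelö, Wasserstein metric-driven Bayesian inversion with applications to signal processing, arXiv:1807.09682.
15. R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance, *ESAIM Control Optim. Calc. Var.* 24 (2018).
16. L. Qiu, Analysis of seismic inversion with optimal transportation and softplus encoding, *Inverse Problems* 37 (2021), 095004.
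17. F. Santambrogio, *Optimal Transport for Applied Mathematicians*, Birkhäuser, 2015.
18. L. Tartar, Compensated compactness and applications to partial differential equations, in *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV*, Pitman, 1979.
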